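# The Computational Price of Collinearity in Groupwise Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct sum envelope method reduces each of $g$ known groups of predictors to a few indices by minimizing a joint least squares objective. We study how much of its accuracy is available in polynomial time. Suppose that the $p$ predictors are normal, the response has a fixed number $r+1$ of roughly balanced slices, and the inverse regression signal is bounded away from zero. Suppose also that each group has at least $r$ predictors and $k<r$ sufficient indices. The global minimizer then loses a fraction $O(p/n)$ of the signal, whatever the between-group condition number $\kappa$. We give a polynomial-time estimator that loses $O\{(p+\kappa g\log^2 n)/n\}$. If $\mathrm{NP}\not\subset\mathrm{P/poly}$ and $n,p,\kappa$ are polynomially bounded in $g$, then for each $\delta>0$ every polynomial-time estimator with $k$ indices per group has worst-case loss at least of order $\min\{1,(p+\kappa g^{1-\delta})/n\}$ for infinitely many $g$. When $p\ll n\le\kappa g^{1-\delta}$, the optimal limiting worst-case loss in polynomial time is exactly $1-k/r$. It is attained by ordinary sliced inverse regression with its directions cut into groups.

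**Keywords:** Central subspace; Computational lower bound; Direct sum envelope; Groupwise dimension reduction; Sliced inverse regression

## 1 Introduction

Predictors often come from several sources that measure related phenomena. In the temperature study of Guo et al. (2015), for instance, tree rings, ice cores and cave deposits all record the same climate. An analyst would like one or two indices from each source that together retain the regression information. Because the sources are correlated, the best index for one depends on the indices chosen for the others.

Groupwise dimension reduction (Li, Li, and Zhu, 2010) formalizes this task. Guo et al. (2015) approached it by enclosing a classical estimator, such as sliced inverse regression (SIR; Li, 1991), in a direct sum of subspaces. Their groupwise SIR (gSIR) minimizes a nonconvex objective by alternating least squares. They proved that the problem separates when the groups are uncorrelated, and reported that their iteration often reaches the global minimum in experiments. They did not give a finite-sample rate or a guarantee of global convergence.

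In this article, we determine how far such a method can be improved, for normal predictors and a fixed number $r+1$ of slices. We measure a reduction by the fraction of the SIR signal that it loses, and collinearity by a between-group condition number $\kappa$. The global minimizer loses $O(p/n)$, while the obvious polynomial-time substitute has the guarantee $O(\kappa p/n)$. Under the conditions stated in the abstract, we show that the best rate in polynomial time is
$$\min\{1,(p+\kappa g)/n\},$$
up to a factor $g^\delta\log^2 n$ in the term $\kappa g$. Collinearity is thus paid for once per group, regardless of the group size. The upper bound comes from a new algorithm. The lower bound assumes $\mathrm{NP}\not\subset\mathrm{P/poly}$ and covers all polynomial-time estimators, including those that know the predictor covariance.

Our results are related to several lines of work. First, Li, Liu, and Chen (2019) studied blockwise rank constraints in multivariate regression through a convex penalty. Their estimation bound multiplies the entire parameter count by a restricted eigenvalue factor. Our bound confines the effect of conditioning to a term that does not grow with the group sizes.

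Second, the closest lower bound is that of Zhang et al. (2014) for sparse linear regression. We adopt their strategy of replicating a hard instance, hiding its solution in directions of small variance, and using nonuniform advice. Their theorem requires the estimate to be as sparse as the truth. Ours allows any number of indices and gives the exact limiting loss for each $k<r$. Hardness with relaxed sparsity is known for the least squares optimization problem (Foster et al., 2015; Lin et al., 2026), but those results do not concern groupwise indices or their statistical risk.

Finally, our construction uses the principle that a moment matrix of low rank reveals a solution of a polynomial system (Curto and Fialkow, 1996). Guruswami et al. (2026) used moment matrices to show that rank one is hard to distinguish from large rank over finite fields. We need a real version that is stable under perturbation and forces high rank in nearly every group at once.

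Section 2 defines the risk and gives benchmark rates. Section 3 presents the new estimator. Sections 4 and 5 give the lower bounds for the objective function and for estimation, and Section 6 discusses their scope. The proofs are in the Appendix.

## 2 Risk of a groupwise reduction

Let $X\in\mathbb R^p$ consist of groups $X^{(1)},\dots,X^{(g)}$ of sizes $p_1,\dots,p_g$, and let $Y\in\{1,\dots,s\}$ be the sliced response. Throughout, $s\ge3$ is fixed, $r=s-1$, and
$$1\le k<r\le\min_\ell p_\ell .$$
We write $\|\cdot\|$ for the Frobenius norm, $\|A\|_\Omega=\|\Omega^{1/2}A\|$, and $\sigma_j(A)$ for the $j$th largest singular value. For a $p\times s$ matrix $A$, the block $A_\ell$ consists of the rows in group $\ell$. The symbol $\oplus$ forms block-diagonal matrices. Positive constants $c,C$ depend only on $s$ unless stated otherwise.

Let $\Sigma=\operatorname{var}(X)$, $\Sigma_\ell=\operatorname{var}(X^{(\ell)})$ and $D=\Sigma_1\oplus\cdots\oplus\Sigma_g$. Let $\lambda_+$ and $\lambda_-$ be the extreme eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$. The *between-group condition number* is $\kappa(\Sigma)=\lambda_+/\lambda_-$. It equals one for uncorrelated groups.

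Assume $E(X)=0$ and put $\pi_h=P(Y=h)$. Let $U$ be the $p\times s$ matrix with columns $\pi_h^{1/2}\Sigma^{-1}E(X\mid Y=h)$. Its rank is at most $r$, and the total SIR signal is $\tau=\|U\|_\Sigma^2\le r$.

**Definition 1.** For $b=(b_1,\dots,b_g)$ with $b_\ell\in\mathbb R^{p_\ell\times d_\ell}$, the number of indices is $d=\sum_\ell d_\ell$, and the *lost fraction* is
$$\rho(b)=L(b)/\tau,\qquad L(b)=\min_f\|U-(b_1\oplus\cdots\oplus b_g)f\|_\Sigma^2. \tag{1}$$

The function $L$ is objective (3) of Guo et al. (2015) for SIR, minimized over $f$. The retained signal $\tau-L(b)$ is the sum of the squared canonical correlations between the indices and the slice indicators.

**Definition 2.** The class $\mathcal P_k(\kappa)$ consists of the laws of $(X,Y)$ such that:

(a) $X\sim N(0,\Sigma)$, with $\Sigma$ nonsingular and $\kappa(\Sigma)\le\kappa$;

(b) $\min_h\pi_h\ge1/(2s)$ and $\tau\ge1/10$;

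(c) $Y$ is independent of $X$ given $\beta_1^\top X^{(1)},\dots,\beta_g^\top X^{(g)}$, for some $\beta_\ell\in\mathbb R^{p_\ell\times k}$.

By normality, every sufficient groupwise reduction has $\rho=0$. In particular, $\operatorname{rank}(U_\ell)\le k$ in this class. The *risk* of an estimator $\hat b$ is $E\rho(\hat b)$.

Given $n$ independent observations, let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$, and let $\hat D$ be its block-diagonal part. Form $\hat U$ from $\hat\Sigma$, the slice frequencies and the slice means. When these quantities are undefined, estimators may take any value.

Three natural estimators minimize $\|\hat U-Z\|_\Omega$ and take $\hat b_\ell$ to span the columns of $Z_\ell$:

| Estimator | $\Omega$ | Constraint |
|---|---|---|
| Global gSIR | $\hat\Sigma$ | $\operatorname{rank}(Z_\ell)\le k$ for all $\ell$ |
| Truncated SIR | $\hat D$ | $\operatorname{rank}(Z_\ell)\le k$ for all $\ell$ |
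| Split SIR | $\hat\Sigma$ | $\operatorname{rank}(Z)\le k$ |

The last two need only singular value decompositions. Split SIR computes the leading $k$ ordinary SIR directions and then cuts them into groups. The following benchmarks use standard arguments; see Lin et al. (2021) for the ungrouped theory.

**Proposition 1.** *Uniformly over $\mathcal P_k(\kappa)$, the risks of global gSIR, truncated SIR and split SIR are at most*
$$Cp/n,\qquad C\kappa p/n,\qquad 1-k/r+C(p/n)^{1/2},$$
*respectively. Every estimator with at most $k$ indices per group has maximum risk at least $c\min(1,p/n)$.*

## 3 Sample-level algorithm

If the row spaces of the blocks $U_\ell$ were known, estimation would be a linear least squares problem, with risk $O(p/n)$ for every $\kappa$. These row spaces involve only $O(g)$ parameters. We learn them from a few linear measurements of each block, and let the current residual choose the measurements.

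Split the sample in half. Compute $\hat\Sigma,\hat U$ from the first half, and the corresponding estimate $\tilde U$ of $U$ from the second. Fix an $n^{-1/2}$-net $\mathcal Q$, in operator norm, of the rank-$k$ orthogonal projections on $\mathbb R^s$, with $\log|\mathcal Q|\le C\log n$.

**Step 1.** Set $S_\ell=0\in\mathbb R^{s\times s}$ for every $\ell$.

**Step 2.** Round the projection onto the leading $k$ eigenvectors of $S_\ell$ to a nearest $Q_\ell\in\mathcal Q$.

**Step 3.** Minimize $\|\hat U-Z\|_{\hat\Sigma}$ subject to $Z_\ell=Z_\ell Q_\ell$ for all $\ell$. Put $R=\hat\Sigma(\hat U-Z)$.

**Step 4.** Choose a basis $W_\ell$ of the column space of $R_\ell$ with $W_\ell^\top\hat\Sigma_\ell^{-1}W_\ell=I$. Add $\tilde U_\ell^\top W_\ell W_\ell^\top\tilde U_\ell$ to $S_\ell$.

**Step 5.** Run Steps 2–4 for $m=\lceil4sg\log_2n\rceil$ rounds. Take the $Z$ with the smallest objective in Step 3, and let $\hat b_\ell$ span the columns of $Z_\ell$.

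Step 3 is the update of $b$ in the algorithm of Guo et al. (2015). Steps 2 and 4 replace their update of $f$. The procedure uses polynomially many linear solves and eigendecompositions, which we treat as exact. It needs neither $\kappa$ nor a starting value.

**Theorem 1.** *For $n\ge2$ and every law in $\mathcal P_k(\kappa)$, this estimator has at most $k$ indices per group and satisfies*
$$E\rho(\hat b)\le C\,\frac{p+\kappa g\log^2n}{n}.$$

No eigenvalue gap or minimal signal is required within any group. The estimator attains the unrestricted minimax rate whenever $\kappa\log^2n$ is at most the average group size.

## 4 Hardness of the objective function

An instance $\phi$ of positive one-in-three satisfiability is a set of equations $z_a+z_b+z_c=1$ in variables $z_1,\dots,z_N\in\{0,1\}$. Deciding whether it has a solution is NP-complete (Garey and Johnson, 1979, problem LO4). The next lemma converts such an instance into an envelope problem. Let $J=I_s-\mathbf 1\mathbf 1^\top/s$.

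**Lemma 1.** *Fix $\epsilon\in(0,1)$. There are positive integers $g_0,\Gamma,\omega$, depending only on $N$ and polynomially bounded, and a polynomial-time algorithm with the following property. Given $\phi$ and a rational $\eta\in(0,1]$, it either correctly declares $\phi$ unsatisfiable, or returns rational matrices $\Sigma_\phi$ and $\Theta_\phi\in\mathbb R^{rg_0\times s}$, with $g_0$ groups of size $r$, such that:*

(a) *$\eta^2I\preceq\Sigma_\phi\preceq2\Gamma^2I$, each diagonal block of $\Sigma_\phi$ dominates $\Gamma^2I/2$, and $\|\Theta_\phi^\top\Sigma_\phi\Theta_\phi-I\|\le\eta^2\omega^2$.*

(b) *If $\phi$ is satisfiable, there is an integer matrix $\Theta^*$ whose blocks have rank at most one, with $\|\Theta^*\|\le\omega$ and $\|\Theta^*-\Theta_\phi\|_{\Sigma_\phi}\le\eta\omega$.*

(c) *If $\phi$ is unsatisfiable, then every $b$ with $d$ indices satisfies*
$$L_\phi(b):=\min_f\|\Theta_\phi J-(b_1\oplus\cdots\oplus b_{g_0})f\|_{\Sigma_\phi}^2\ge r-d/g_0-r\epsilon .$$

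**Theorem 2.** *Fix $\epsilon\in(0,1/4)$ and $\delta>0$. Consider rational inputs $(\Sigma,U)$ with $\operatorname{rank}(U)=r$, all groups of size $r$, and $\kappa(\Sigma)\le p^\delta$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm distinguishes between the following cases:*

(i) *some $b$ with one index per group has $\rho(b)\le\epsilon$;*

(ii) *every $b$, with any number $d$ of indices, has $\rho(b)\ge1-d/p-\epsilon$.*

In case (ii), the fraction of signal retained is at most the fraction of dimensions retained, plus $\epsilon$. It is therefore hard to tell an almost perfect reduction from the absence of any useful one. The tolerance in (i) is essential, because $\rho(b)=0$ is attainable exactly when every $U_\ell$ has rank at most one.

## 5 Lower bound for estimation

Theorem 2 alone does not bound the statistical risk, since the data come from a law with an exact groupwise reduction. We now transfer the hardness to that setting.

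A *polynomial-time estimator* is a randomized polynomial-time algorithm that reads the group sizes, the responses, and the predictors rounded to $\operatorname{poly}(n,p)$ binary places. It returns rational matrices $\hat b_\ell$. Its total number $\hat d$ of indices may depend on the data.

**Assumption 1.** $\mathrm{NP}\not\subset\mathrm{P/poly}$; that is, NP-complete problems have no circuits of polynomial size.

**Theorem 3.** *Suppose Assumption 1 holds. Fix $\epsilon,\delta\in(0,1)$ and $A>1$. Let $n,\kappa,p_1,\dots,p_g$ depend on $g$, with $p_\ell\ge r$, $\kappa\ge g^\delta$ and $\max(n,p,\kappa)\le g^A$ for all large $g$. For every polynomial-time estimator there are infinitely many $g$ at which some law in $\mathcal P_1(\kappa)$ satisfies*
$$E\rho(\hat b)\ge\theta\Big(1-\frac{E\hat d}{rg}-\epsilon\Big),\qquad
\theta=\begin{cases}1,&n\le\kappa g^{1-\delta},\\ \kappa g^{1-\delta}/(8n),&n>\kappa g^{1-\delta}.\end{cases}$$
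*These laws have rational $\Sigma$ of polynomial bit length, and the bound holds even if the estimator is given $\Sigma$.*

One index per group is exactly sufficient under these laws. The theorem covers methods based on higher moments, smoothing or likelihood, and any data-driven choice of dimensions, provided they run in polynomial time.

**Corollary 1.** *Suppose Assumption 1 holds and $n,p,\kappa$ are polynomially bounded in $g$. Fix $\delta\in(0,1)$. Consider the maximum risk over $\mathcal P_k(\kappa)$ of estimators with at most $k$ indices per group.*

(a) *For every polynomial-time estimator it is at least $c\min\{1,(p+\kappa g^{1-\delta})/n\}$ for infinitely many $g$. For the estimator of Section 3 it is at most $C(p+\kappa g\log^2n)/n$.*

(b) *If $p/n\to0$ and $n\le\kappa g^{1-\delta}$, its upper limit is at least $1-k/r$ for every polynomial-time estimator. The upper limit equals $1-k/r$ for split SIR and zero for global gSIR.*

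For example, take ten slices and one index per group in regime (b). Global gSIR asymptotically retains the whole signal. No polynomial-time estimator can guarantee a limiting fraction above one ninth.

## 6 Discussion

The joint objective of Guo et al. (2015) is rate optimal in our model for any degree of collinearity. Its accuracy is available in polynomial time when $\kappa$ is below the average group size, up to logarithms. Under the conditions of Corollary 1, it is not available when $p=o(n)$ and $\kappa$ exceeds that size by a positive power of $g$.

Several restrictions remain. First, the lower bounds use specially constructed covariances and a growing number of groups. They are compatible with good performance of alternating least squares on particular data sets, and we have not compared the algorithms numerically. Second, our loss measures retained signal, not distance to the groupwise central subspace. Finally, we have not removed the factor $g^\delta\log^2n$, or treated a growing number of slices or nonnormal predictors.

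## Appendix: proofs

### A concentration lemma

We use two standard bounds.

- The singular values of an $n\times q$ standard normal matrix, $q\le n$, lie within $\sqrt q+\sqrt{2t}$ of $\sqrt n$ with probability at least $1-2e^{-t}$ (Davidson and Szarek, 2001).
- Let $y\in\mathbb R^n$ have independent centered coordinates of bounded sub-Gaussian norm, and let $P$ be an orthogonal projection. Then $|y^\top Py-Ey^\top Py|>u$ has probability at most $2\exp\{-c\min(u^2/n,u)\}$ (Rudelson and Vershynin, 2013).

Put $\Delta=\|\hat U-U\|_\Sigma$, with $\Delta=\infty$ if $\hat U$ is undefined, and $\gamma=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}$.

**Lemma 2.** *Consider a law in $\mathcal P_k(\kappa)$ and a nonrandom subspace $\mathcal A\subseteq\mathbb R^p$. If $p\le n/2$ and $\dim\mathcal A+rg\le t\le cn$, then with probability at least $1-Ce^{-t}$,*
$$\|P_{\mathcal A}\Sigma^{1/2}(\hat U-U)\|^2\le Ct/n. \tag{2}$$
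*Moreover, for all $n$,*
$$E\min(1,\Delta^2+\gamma^2)\le Cp/n. \tag{3}$$

*Proof.* Let $\xi=\Sigma^{-1/2}X$. Enlarge $\mathcal A$ to contain the columns of $\Sigma^{1/2}(\beta_1\oplus\cdots\oplus\beta_g)$. Its dimension $q$ is still at most $t$. In orthonormal coordinates adapted to $\mathcal A$, write the whitened design as $(\mathbf X_1,\mathbf X_2)$. The matrix $\mathbf X_2$ is independent of $\mathbf X_1$ and the responses.

Fix $h$ and put $v_h=E\{\xi I(Y=h)\}$. Then $v_h\in\mathcal A$ and $\|v_h\|\le1$. Let $\hat v_h$ be the least squares coefficient of $I(Y=h)$ on $\xi$, without intercept. The $h$th columns of $\Sigma^{1/2}U$ and $\Sigma^{1/2}\hat U$ are $\pi_h^{-1/2}v_h$ and $\hat\pi_h^{-1/2}\hat v_h$. With $e_i=I(Y_i=h)-v_h^\top\xi_i$, the partitioned regression formula gives
$$P_{\mathcal A}(\hat v_h-v_h)=(\mathbf X_1^\top P\mathbf X_1)^{-1}\mathbf X_1^\top Pe,$$
where $P$ projects onto the orthogonal complement of the columns of $\mathbf X_2$.

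Condition on $P$, whose rank is at least $n/2$. The first standard bound gives $\mathbf X_1^\top P\mathbf X_1\succeq nI/8$ with probability at least $1-2e^{-t}$.

For a unit vector $a$, put $x=\mathbf X_1a$. The pairs $(x_i,e_i-\pi_h)$ are independent and have centered, uncorrelated, sub-Gaussian coordinates. Apply the second bound to $x\pm(e-\pi_h\mathbf 1)$, and note that $x^\top P\mathbf 1$ is normal with variance at most $n$. This gives $|x^\top Pe|\le C\sqrt{nt}$ with probability at least $1-6e^{-3t}$. A $1/2$-net of at most $5^q\le e^{2t}$ unit vectors then gives $\|\mathbf X_1^\top Pe\|\le C\sqrt{nt}$ with probability at least $1-6e^{-t}$.

Hoeffding's inequality gives $|\hat\pi_h-\pi_h|\le\sqrt{t/n}\le1/(4s)$ with probability at least $1-2e^{-2t}$. Together these bounds prove (2).

For (3), we may assume $2p\le cn$. Take $\mathcal A=\mathbb R^p$ and recall that $rg\le p$. Then $P(\Delta^2+\gamma^2>Ct/n)\le Ce^{-t}$ for $2p\le t\le cn$, and integration gives the claim. ∎

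### Proof of Proposition 1

Suppose $a\Sigma\preceq\Omega\preceq aw\Sigma$, and let $\hat Z$ minimize $\|\hat U-Z\|_\Omega$ over a set $\mathcal Z$. The triangle inequality gives
$$L(\hat b)^{1/2}\le\|\hat Z-U\|_\Sigma\le\Delta+\sqrt w\Big(\Delta+\inf_{Z\in\mathcal Z}\|Z-U\|_\Sigma\Big).$$
By (3), the event $\Delta^2+\gamma^2\le1/4$ fails with probability at most $Cp/n$. On this event we may take $w=3$ for global gSIR and $w=3\kappa$ for truncated SIR, and the infimum is zero in both cases. For split SIR, take $w=(1+\gamma)/(1-\gamma)$. The squared infimum is at most $(1-k/r)\tau$, because $\operatorname{rank}(U)\le r$. The three upper bounds follow from (3).

For the lower bound, we may assume $n\ge C_0p$ for a large $C_0$, since more data cannot increase the minimax risk. Take $\Sigma=I$ and $Y'=\vartheta^\top X+e$, with $e$ independent and standard normal. Obtain $Y$ by slicing $Y'$ at the $s$-quantiles of $N(0,2)$.

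At a unit vector $\vartheta=\vartheta_0$ the slices are equiprobable. Using only the cut nearest zero gives $\tau\ge2\varphi(1/2)^2>1/10$, where $\varphi$ is the standard normal density. By continuity, the law belongs to $\mathcal P_1(1)$ whenever $\|\vartheta-\vartheta_0\|\le c_0$.

Give $\vartheta$ the prior $N(\vartheta_0,I/n)$ and reveal the $Y_i'$ to the estimator. With $\mathbf X$ the design matrix, the posterior covariance is $(nI+\mathbf X^\top\mathbf X)^{-1}$. If $\hat P$ projects onto the columns of $\hat b_1\oplus\cdots\oplus\hat b_g$, then $\rho(\hat b)=\|(I-\hat P)\vartheta\|^2/\|\vartheta\|^2$. Since $p-kg\ge p/r$,
$$E\|(I-\hat P)\vartheta\|^2\ge E\frac{p-kg}{n+\|\mathbf X\|_{\rm op}^2}\ge cp/n .$$
The event $\|\vartheta-\vartheta_0\|>c_0$ contributes at most $Ce^{-cn}$, which is negligible for large $C_0$. On its complement $\|\vartheta\|$ is bounded, and the lower bound follows. ∎

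### Proof of Theorem 1

We may assume that $n$ is large and that $p+g\log n\le cn$, since otherwise the bound is trivial. Apply the notation $\Delta,\gamma$ to the first half of the sample, and work on the event $\Delta^2+\gamma^2\le1/4$. On it,
$$\hat\Sigma\preceq3\lambda_+\hat D,\qquad\Sigma^{-1}\preceq(2/\lambda_-)\hat D^{-1}. \tag{4}$$

**1. The measurements.** Use a subscript $j$ for round $j$, and put
$$A_{\ell j}=W_{\ell j}^\top U_\ell,\qquad E_{\ell j}=W_{\ell j}^\top(\tilde U_\ell-U_\ell).$$
Given the first half, each element of $\mathcal Q^g$ determines a matrix $W=W_1\oplus\cdots\oplus W_g$ with at most $sg$ columns. By (4), $W^\top\Sigma^{-1}W\preceq(2/\lambda_-)I$. Hence, for every $p\times s$ matrix $F$,
$$\|W^\top F\|^2\le(2/\lambda_-)\|P_{\mathcal A}\Sigma^{1/2}F\|^2,\qquad\mathcal A=\operatorname{span}(\Sigma^{-1/2}W).$$
Apply (2) to the second half with $t=C_1g\log n$, and take a union bound over $\mathcal Q^g$. With conditional probability at least $1-C/n$, all rounds satisfy
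$$\sum_\ell\|E_{\ell j}\|^2\le\nu^2:=\frac{C_2g\log n}{n\lambda_-},\qquad\sum_\ell\|A_{\ell j}\|^2\le\frac{2r}{\lambda_-}\le\frac{n\nu^2}{g}. \tag{5}$$
We work on this event as well.

**2. A large residual gives an informative measurement.** Let $e_j$ be the minimum in Step 3, and put
$$M_j^2=\sum_\ell\|A_{\ell j}(I-Q_{\ell j})\|^2 .$$
Suppress $j$ for the moment. The normal equations give $R_\ell Q_\ell=0$. Write $R_\ell=W_\ell G_\ell$. Then $G_\ell Q_\ell=0$, and (4) gives
$$\sum_\ell\|G_\ell\|^2=\|\hat D^{-1/2}R\|^2\le3\lambda_+e^2 .$$
Since $\langle R,Z\rangle=0$,
$$e^2=\langle R,\hat U-U\rangle+\sum_\ell\langle G_\ell,A_\ell(I-Q_\ell)\rangle .$$
The Cauchy–Schwarz inequality now yields
$$e_j\le\sqrt2\,\Delta+(3\lambda_+)^{1/2}M_j. \tag{6}$$

**3. Earlier measurements are fitted well.** Fix $\ell$ and $j$. Stack the matrices $A_{\ell i}$ and $E_{\ell i}$, $i<j$, into $A$ and $E$. Then $S_\ell=(A+E)^\top(A+E)$ and $\operatorname{rank}(A)\le k$. The unrounded projection $Q^\circ$ therefore satisfies $\|(A+E)(I-Q^\circ)\|\le\|E\|$, so that
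$$\|A(I-Q_{\ell j})\|\le2\|E\|+n^{-1/2}\|A\| .$$
Consequently,
$$\sum_{i<j}\|A_{\ell i}(I-Q_{\ell j})\|^2\le y_\ell:=\sum_{i\le m}\big(8\|E_{\ell i}\|^2+2\|A_{\ell i}\|^2/n\big). \tag{7}$$
By (5), $\sum_\ell y_\ell\le10m\nu^2$.

**4. Some round has a small residual.** We use the determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Put
$$V_{\ell j}=\nu^2I_s+\sum_{i<j}A_{\ell i}^\top A_{\ell i},\qquad x_{\ell j}=\|A_{\ell j}V_{\ell j}^{-1/2}\|^2 .$$
By (7),
$$\|A_{\ell j}(I-Q_{\ell j})\|^2\le x_{\ell j}\|V_{\ell j}^{1/2}(I-Q_{\ell j})\|^2\le x_{\ell j}(s\nu^2+y_\ell).$$
Also $\det V_{\ell,j+1}\ge(1+x_{\ell j})\det V_{\ell j}$, while (5) gives $V_{\ell,m+1}\preceq\nu^2(1+mn/g)I\preceq\nu^2n^2I$. Hence
$$\sum_{j\le m}\min(1,x_{\ell j})\le\sum_{j\le m}\log_2(1+x_{\ell j})\le\Lambda:=2s\log_2n .$$
At most $g\Lambda\le m/2$ rounds have $x_{\ell j}>1$ for some $\ell$. Over the remaining rounds,
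$$\sum_jM_j^2\le\Lambda\sum_\ell(s\nu^2+y_\ell)\le11\Lambda m\nu^2 .$$
Some round thus has $M_j^2\le22\Lambda\nu^2$. By (6), the returned $Z$ satisfies
$$L(\hat b)\le\|U-Z\|_\Sigma^2\le C\big(\Delta^2+\min_je_j^2\big)\le C\big(\Delta^2+\kappa g\log^2n/n\big).$$
Take expectations using (3) and $\tau\ge1/10$. The excluded events have probability at most $Cp/n$, and $\rho\le1$ on them. ∎

### Three lemmas for the construction

From here on, constants and polynomial bounds may also depend on $\epsilon$. For a polynomial $F$, let $|F|_\infty$ be its largest absolute coefficient. The next proof sums independent samples, in the spirit of Bogdanov and Viola (2010).

**Lemma 3.** *In time polynomial in $v$, one can construct $x_1,\dots,x_G\in\mathbb Z^v$, with entries bounded by $C$, having the following property. Every homogeneous polynomial $F$ of degree between $1$ and $2r$ satisfies $|F(x_\ell)|\ge c|F|_\infty$ for at least $(1-\epsilon)G$ indices $\ell$.*

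*Proof.* Let $y$ be uniform on $\{1,\dots,R_0\}^v$, where $R_0>2r$ is a fixed power of two. Choose a monomial with largest absolute coefficient, and condition on the variables absent from it. By homogeneity, the resulting polynomial in at most $2r$ variables retains that coefficient. It is determined by its values on the grid, so equivalence of norms gives $EF(y)^2\ge c|F|_\infty^2$.

For polynomials of bounded degree on this product space, hypercontractivity gives $EF(y)^4\le C\{EF(y)^2\}^2$ (O'Donnell, 2014, Chapter 10). Both moments are unchanged if the coordinates of $y$ are only $8r$-wise independent. Such a distribution can be taken uniform on an explicit list of polynomial length (Alon et al., 1986). By the Paley–Zygmund inequality, $P\{|F(y)|\ge c_1|F|_\infty\}\ge c_2$.

Take a constant number $M$ of independent copies $y_i$, enough that this event occurs for some $i$ with probability at least $1-\epsilon/2$. Put $x=\sum_it_iy_i$, with $t$ uniform on $\{1,\dots,R_1\}^M$ and $R_1=\lceil4r/\epsilon\rceil$. In the polynomial $t\mapsto F(x)$, the coefficient of $t_i^{\deg F}$ is $F(y_i)$.

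By the Schwartz–Zippel lemma, a nonzero polynomial in $t$ of degree at most $2r$ vanishes on at most a fraction $\epsilon/2$ of this grid. Its $\lceil(1-\epsilon/2)R_1^M\rceil$th largest absolute value on the grid is therefore positive. That value is continuous and positively homogeneous in the coefficients. By compactness, it is at least a constant times the largest absolute coefficient. Listing all outcomes of $x$, with multiplicity, proves the lemma. ∎

Given $K$, take $v=rK+sK$ and read $x_\ell$ as a pair $(\Psi_\ell,w_\ell)\in\mathbb Z^{r\times K}\times\mathbb Z^{sK}$. The next lemma is a stable analogue of rank-preserving families (Gabizon and Raz, 2008). Its proof is a quantitative form of the perturbation argument of Flanders (1962). It requires no upper bound on the map $A$.

**Lemma 4.** *Let $1\le j\le r$, and let $A:\mathbb R^j\to\mathbb R^{K\times sK}$ be linear, with $\sigma_j\{A(u)\}\ge\|u\|$ for all $u$. Then at least $(1-\epsilon)G$ indices $\ell$ satisfy*
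$$\|\Psi_\ell A(u)w_\ell\|\ge\|u\|/\operatorname{poly}(K)\quad\text{for all }u .$$

*Proof.* Let $A_w$ be the matrix of $u\mapsto A(u)w$. Put $V_0=1$ and
$$V_i=\max_{\|w\|\le1}\sigma_1(A_w)\cdots\sigma_i(A_w).$$
We first show that $V_i\ge cV_{i-1}$ for $1\le i\le j$.

Let $w'$ attain $V_{i-1}$. Let $y_a$ and $u_a$, $a<i$, be the leading left and right singular vectors of $A_{w'}$. Choose a unit vector $u_i$ orthogonal to these $u_a$. There is a $j$-dimensional subspace on which $\|A(u_i)w\|\ge\|w\|$. It contains a unit vector $w''$ such that $A(u_i)w''$ is orthogonal to $y_1,\dots,y_{i-1}$. Let $y_i$ be the unit vector in the direction of $A(u_i)w''$.

The last column of the matrix $(y_a^\top A_{w'+tw''}u_b)_{a,b\le i}$ vanishes above the diagonal. Its determinant is therefore $F_0(t)(\alpha+\beta t)$, where $F_0$ has degree at most $i-1$, $F_0(0)=V_{i-1}$ and $\beta\ge1$. For polynomials of bounded degree, compactness gives $\sup|F_0F_1|\ge c\sup|F_0|\sup|F_1|$ on $[-1,1]$. So the absolute determinant is at least $cV_{i-1}$ somewhere on $[-1,1]$. It is at most $2^iV_i$ throughout that interval, which proves the claim. In particular, every $V_i$ is positive.

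Let $\Psi^{[j]}$ denote the first $j$ rows of $\Psi$, and put $F(\Psi,w)=\det(\Psi^{[j]}A_w)$. This polynomial is homogeneous of degree $2j$. It has absolute value $V_j$ at a point with entries in $[-1,1]$, so $|F|_\infty\ge V_j/\operatorname{poly}(K)$. By Lemma 3, $|F(\Psi_\ell,w_\ell)|\ge V_j/\operatorname{poly}(K)$ for at least $(1-\epsilon)G$ indices.

The product of the leading $j-1$ singular values of $\Psi_\ell^{[j]}A_{w_\ell}$ is at most $\operatorname{poly}(K)V_{j-1}$. Dividing the two bounds gives the required lower bound on its smallest singular value. ∎

Let $q=\lceil\log_2r\rceil$, and assume $N\ge q$. Let $\chi=(\chi_1,\dots,\chi_K)^\top$ list the indicators of all subcubes of $\{0,1\}^N$ that fix $q$ coordinates. Thus $K=2^q\binom Nq$.

Let $\mathcal M_\phi$ be the space of linear functionals $\mu$, defined on functions of degree at most $2q$ on $\{0,1\}^N$, such that
$$\mu\{\psi\cdot(z_a+z_b+z_c-1)\}=0$$
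for every equation of $\phi$ and every subcube indicator $\psi$ fixing fewer than $q$ coordinates.

**Lemma 5.** *If $\phi$ is unsatisfiable and $\mu\in\mathcal M_\phi$, then $\sigma_r\{\mu(\chi\chi^\top)\}\ge3^{-q}|\mu(1)|$.*

*Proof.* Assume $\mu(1)\ne0$. Suppose $\psi$ fixes fewer than $q$ coordinates and $\mu(\psi)\ne0$. The numbers $x_a=\mu(\psi z_a)/\mu(\psi)$ satisfy all equations of $\phi$. If each were at distance less than $1/3$ from $\{0,1\}$, rounding would give a solution. Hence some $a$ has $|x_a|\ge1/3$ and $|1-x_a|\ge1/3$, and this coordinate is not fixed by $\psi$. Both $|\mu(\psi z_a)|$ and $|\mu\{\psi(1-z_a)\}|$ are then at least $|\mu(\psi)|/3$.

Starting from $\psi=1$, split every current subcube in this way, $q$ times. We obtain $2^q\ge r$ disjoint subcubes. They index a diagonal submatrix of $\mu(\chi\chi^\top)$ whose diagonal entries have absolute value at least $3^{-q}|\mu(1)|$. ∎

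### Proof of Lemma 1

**1. Construction.** For $\mu=(\mu_1,\dots,\mu_s)\in\mathcal M_\phi^s$, put
$$M(\mu)=[\mu_1(\chi\chi^\top),\dots,\mu_s(\chi\chi^\top)]\in\mathbb R^{K\times sK},$$
and write $\mu(1)=(\mu_1(1),\dots,\mu_s(1))^\top$. Let $g_0=2G$. Define $\mathcal E(\mu)\in\mathbb R^{rg_0}$ by placing $\Psi_\ell M(\mu)w_\ell$ in both group $\ell$ and group $G+\ell$. Let $\mathcal C$ be the image of the linear map $\mathcal E$.

Lemma 3, applied to the bilinear form $\Psi^{[1]}M(\mu)w$, shows that every entry of $M(\mu)$ is at most $C\|\mathcal E(\mu)\|$ in absolute value. Each $\mu_i(1)$ is a sum of $2^q$ such entries. There is therefore a matrix $\Pi$, with $\|\Pi\|\le C$, that vanishes on $\mathcal C^\perp$ and satisfies $\Pi\mathcal E(\mu)=\mu(1)$. Both $\Pi$ and $P_{\mathcal C}$ are rational and computable in polynomial time.

If $z$ solves $\phi$, then evaluation at $z$, denoted $\delta_z$, belongs to $\mathcal M_\phi$. Let the $i$th column of $\Theta^*$ be $\mathcal E(0,\dots,\delta_z,\dots,0)$, with $\delta_z$ in position $i$. Then $\Theta^*$ is an integer matrix, $\Pi\Theta^*=I_s$, and $\|\Theta^*\|\le\omega$ for a polynomial bound $\omega$ independent of $\phi$ and $z$. In groups $\ell$ and $G+\ell$, all its columns are multiples of $\Psi_\ell\chi(z)$.

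If $\Pi$ has rank less than $s$, declare $\phi$ unsatisfiable. Otherwise put $\Theta_\phi=\Pi^\top(\Pi\Pi^\top)^{-1}$, whose columns lie in $\mathcal C$. When $\phi$ is satisfiable, $\Theta_\phi$ is the orthogonal projection of $\Theta^*$ onto the row space of $\Pi$. We may thus also declare $\phi$ unsatisfiable if $\|\Theta_\phi\|>\omega$. In the remaining case, return $\Theta_\phi$ and
$$\Sigma_\phi=\Gamma^2(I-P_{\mathcal C})+\Pi^\top\Pi+\eta^2I,$$
where $\Gamma$ is chosen below and satisfies $\Gamma^2\ge\|\Pi\|^2+1$.

**2. Parts (a) and (b).** The bounds $\eta^2I\preceq\Sigma_\phi\preceq2\Gamma^2I$ are immediate. Every vector in $\mathcal C$ has the form $(x,x)$. Hence $I-P_{\mathcal C}$ dominates the projection onto the vectors $(x,-x)$, whose diagonal blocks equal $I/2$. Next,
$$\Theta_\phi^\top\Sigma_\phi\Theta_\phi=I+\eta^2\Theta_\phi^\top\Theta_\phi .$$
Finally, the columns of $\Theta^*-\Theta_\phi$ lie in $\mathcal C\cap\ker\Pi$, and $\|\Theta^*-\Theta_\phi\|\le\omega$. These facts give (a) and (b).

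**3. Part (c).** Let $Z=(b_1\oplus\cdots\oplus b_{g_0})f$ attain $L_\phi(b)$. We may assume $L_\phi(b)<r$, so that
$$\Gamma^2\|(I-P_{\mathcal C})Z\|^2+\|J-\Pi Z\|^2\le L_\phi(b)<r. \tag{8}$$
Let $j$ be the number of the leading $r$ singular values of $\Pi Z$ that are at least $\epsilon$. The inequality $\|A-B\|^2\ge\sum_i\{\sigma_i(A)-\sigma_i(B)\}^2$ gives
$$L_\phi(b)\ge(r-j)(1-\epsilon)^2\ge r-j-2r\epsilon. \tag{9}$$

Suppose $j\ge1$, and let $O$ contain the leading $j$ right singular vectors of $\Pi Z$. Choose a linear map $u\mapsto\mu^u$ from $\mathbb R^j$ to $\mathcal M_\phi^s$ with $\mathcal E(\mu^u)=P_{\mathcal C}ZOu$. Then $\|\mu^u(1)\|\ge\epsilon\|u\|$. Lemma 5, applied to the component with largest $|\mu_i^u(1)|$, gives
$$\sigma_j\{M(\mu^u)\}\ge3^{-q}s^{-1/2}\epsilon\|u\| .$$
By Lemma 4, at least $(1-\epsilon)g_0$ blocks of $P_{\mathcal C}ZO$ have $j$th singular value at least $1/\operatorname{poly}(N)$. This polynomial does not depend on $\phi$, $Z$ or $\Gamma$.

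Choose a polynomially bounded $\Gamma$ so that $\sqrt r/\Gamma$ is below this singular value bound. By (8), the same blocks of $ZO$ have rank $j$. Hence $d\ge(1-\epsilon)jg_0$, so $j\le d/g_0+r\epsilon$. The last inequality also holds if $j=0$. Substituting it in (9), and running the construction with $\epsilon/3$ in place of $\epsilon$, proves (c). ∎

### Proof of Theorem 2

Apply Lemma 1 with tolerance $\epsilon/2$, and with $\eta$ a sufficiently small constant multiple of $1/\omega$. Take $\Sigma=\Sigma_\phi$ and $U=\Theta_\phi J$. Then $U$ has rank $r$ and $\tau=r+O(\eta^2\omega^2)$. Part (b) gives case (i) when $\phi$ is satisfiable, and part (c) gives case (ii) when it is not.

By part (a), the eigenvalues of $D^{-1/2}\Sigma_\phi D^{-1/2}$ lie in
$$[\eta^2/(2\Gamma^2),\,4]. \tag{10}$$
Thus $\kappa(\Sigma_\phi)\le\operatorname{poly}(N)$. Take the direct sum of polynomially many copies of $\Sigma_\phi$, and stack the copies of $U$, until $\kappa(\Sigma)\le p^\delta$. The quantities $L,\tau,d,p$ add over copies, so both cases are preserved. ∎

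### Proof of Theorem 3

**1. Parameters.** We may take $\epsilon$ rational. Apply Lemma 1 with tolerance $\epsilon'=\epsilon/4$, and let $N\to\infty$. Choose a polynomially bounded power of four, $T$, such that
$$g_0\Gamma^2\omega^2T^{-\delta}\to0 .$$
Put $g=Tg_0+s$, and let $n,\kappa,p_\ell$ take their values at this $g$. Choose a power of two, $\eta$, with $8\Gamma^2/\kappa\le\eta^2\le32\Gamma^2/\kappa$. Since $\kappa\ge T^\delta$, we have $\eta\omega\to0$.

If $n\le\kappa g^{1-\delta}$, put $a_0=0$ and $\alpha=1$. Otherwise put $a_0=1$, and let $\alpha$ be the largest power of $1/4$ not exceeding $\kappa g^{1-\delta}/n$. With $v=a_0+\alpha\in[1,2]$, both cases give
$$n\alpha\le\kappa g^{1-\delta},\qquad\alpha/v\ge\theta. \tag{11}$$

**2. The laws.** Fix a matrix $\Theta^*$ from Lemma 1(b) for each satisfiable instance. Let $\phi_1,\dots,\phi_T$ be satisfiable, with corresponding matrices $\Theta_1^*,\dots,\Theta_T^*$.

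Divide the first $Tg_0$ groups into $T$ batches of $g_0$ groups. The first $r$ predictors of each group in batch $t$ together form $X_{[t]}\sim N(0,\Sigma_{\phi_t})$, independently over $t$. All remaining predictors are independent standard normal variables. Let $X_{[0]}\in\mathbb R^s$ contain the first predictor of each of the last $s$ groups. With independent standard normal errors $e_h$, define
$$\zeta=\Theta^\top X=a_0X_{[0]}+(\alpha/T)^{1/2}\sum_{t=1}^T\Theta_t^{*\top}X_{[t]},\qquad Y=\arg\max_h(\zeta_h+e_h).$$
Every block of $\Theta$ has rank at most one, so one index per group is sufficient. By (10), $\kappa(\Sigma)\le8\Gamma^2/\eta^2\le\kappa$.

All error terms below are uniform over the instances and over $b$. By Lemma 1(a) and (b), $V=\operatorname{var}(\zeta)=vI+o(1)$. Normality gives $U=\Theta H$, where $H$ has columns $\pi_h^{1/2}V^{-1}E(\zeta\mid Y=h)$. Both $H$ and the $\pi_h$ are continuous functions of $V$.

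At $V=vI$, symmetry gives $\pi_h=1/s$ and $H=c_vJ$, where
$$c_v=\frac{m_s\sqrt s}{r\sqrt{1+v}}$$
and $m_s\ge\pi^{-1/2}$ is the expected maximum of $s$ independent standard normal variables. Hence
$$\tau=vc_v^2r+o(1)\ge1/(2\pi)+o(1).$$
The law therefore belongs to $\mathcal P_1(\kappa)$ for large $N$.

**3. The loss.** For any $b$, let $b_{[t]}$ be its restriction to the rows of $X_{[t]}$, with dependent columns removed. Let $d_{[t]}\le rg_0$ be its number of indices. The batches are independent, and
$$\|\Theta_t^*H-c_v\Theta_{\phi_t}J\|_{\Sigma_{\phi_t}}=o(1).$$
Dropping the other predictors from (1) gives
$$L(b)\ge\frac\alpha T\sum_t\{c_v^2L_{\phi_t}(b_{[t]})-o(1)\}.$$
Define the gain in batch $t$ by
$$\mathcal G_t=1-L_{\phi_t}(b_{[t]})/r-d_{[t]}/(rg_0)\le1 .$$
Since $\sum_td_{[t]}\le\min(d,rTg_0)$ and $Tg_0/g\to1$, we obtain
$$\rho(b)\ge\frac\alpha v\Big\{1-\frac d{rg}-\frac1T\sum_t\mathcal G_t-o(1)\Big\}. \tag{12}$$
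By (11) and (12), it suffices to find, for infinitely many $N$, satisfiable instances for which the estimator has $E(T^{-1}\sum_t\mathcal G_t)\le3\epsilon'$.

Suppose this is impossible. Then, for all large $N$ and all tuples of satisfiable instances,
$$\frac1T\sum_tP(\mathcal G_t>\epsilon')\ge2\epsilon'. \tag{13}$$

**4. One batch can be simulated without its solution.** Replace $\Theta_t^*$ by $\Theta_{\phi_t}$ in a single batch. Consider $n$ observations of $(X,\zeta+e)$ under the original and the modified law. Their Kullback–Leibler divergence is
$$\frac{n\alpha}{2T}\|\Theta_t^*-\Theta_{\phi_t}\|_{\Sigma_{\phi_t}}^2\le\frac{16g^{1-\delta}\Gamma^2\omega^2}{T}\le32g_0\Gamma^2\omega^2T^{-\delta}\to0 .$$
By Pinsker's inequality, the two laws of the observed sample are at total variation distance $o(1)$. The matrix $\Sigma$ is the same under both.

**5. Small circuits.** Let $\mathcal F$ be any nonempty set of satisfiable instances on $N$ variables. Draw $\phi_1,\dots,\phi_T$ independently and uniformly from $\mathcal F$. By (13), we can fix a position $t$ and the other $T-1$ instances so that $P(\mathcal G_t>\epsilon')\ge2\epsilon'$ when $\phi_t$ is uniform on $\mathcal F$. Store this position, the other instances, their matrices $\Theta^*$, and the numerical parameters as advice.

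On input $\phi$, run the algorithm of Lemma 1, and reject if it declares $\phi$ unsatisfiable. Otherwise place $\phi$ in position $t$, simulate the modified law, and run the estimator, supplying $\Sigma$ if required. Accept if $\mathcal G_t>\epsilon'$.

The gain can be computed exactly by rational linear algebra. The rounded sample can be simulated to total variation error $o(1)$ by generating normal variables to polynomially many bits. Indeed, all predictor variances are bounded below, and the errors $e_h$ have bounded density. Extra precision therefore makes the chance of an incorrect rounding or maximizer $o(1)$.

This procedure runs in time polynomial in $N$. By Lemma 1(c), it never accepts an unsatisfiable instance, whatever its random bits. By part 4, it accepts a uniform member of $\mathcal F$ with probability at least $\epsilon'$. Fixing the random bits gives a circuit of polynomial size that accepts at least a fraction $\epsilon'$ of $\mathcal F$ and no unsatisfiable instance.

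Start with all satisfiable instances, of which there are at most $2^{N^3}$. Remove those accepted and repeat. After $O(N^3/\epsilon')$ repetitions none remain. The disjunction of the resulting circuits decides satisfiability, contradicting Assumption 1. ∎

### Proof of Corollary 1

We have $\mathcal P_1(\kappa)\subseteq\mathcal P_k(\kappa)$ and $\hat d\le kg$.

For (a), suppose first that $\kappa<g^\delta$ for infinitely many $g$. At those $g$ we have $\kappa g^{1-\delta}\le p$, so Proposition 1 gives the lower bound. Otherwise combine Proposition 1 with Theorem 3, taking $\epsilon=1/(2r)$. The upper bound is Theorem 1.

In (b), the inequalities $g\le p\le n\le\kappa g^{1-\delta}$ hold for large $g$, so $\kappa\ge g^\delta$. Theorem 3 applies with $\theta=1$ and every $\epsilon\in(0,1)$. The claims for split SIR and global gSIR then follow from Proposition 1. ∎
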